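# Compressive Sensing with Bounded Ergodic Sequences of Positive Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensing matrix can be built by writing one orbit of a chaotic system, column by column, into an $M\times N$ array. We ask which systems can be used. The sequence is any bounded observation of an ergodic system, with no assumption of mixing or smoothness. If its Kolmogorov–Sinai entropy $h$ is positive, then for almost every initial state and all large $M\le N$, an order of $s\log(eN/s)$ measurements suffices in two senses. After a fraction $\varepsilon$ of the columns is discarded, basis pursuit recovers every $s$-sparse signal exactly and stably. With no column discarded, a convex program stably recovers signals with random positions and signs, up to relative mean square error $\varepsilon$. The constants depend on $\varepsilon$ and on the sequence. Discarding columns is in general unavoidable for the first statement, and we give no efficient way to choose them. If $h=0$, both statements fail, already for $s=1$ with $N$ exponential in $M$. More precisely, $h$ is the exact exponential growth rate of $N$ up to which most columns stay separated.**

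***Index Terms*—Compressive Sensing, Chaos, Kolmogorov–Sinai Entropy, Restricted Invertibility.**

## I. INTRODUCTION

Compressive Sensing (CS) recovers an $s$-sparse vector $v\in\mathbb R^N$ from $M\le N$ measurements $y=\Phi v+e$, where $\|e\|\le\nu$ and $\|\cdot\|$ is the Euclidean norm. The usual decoder is basis pursuit, which minimizes $\|u\|_1$ subject to $\|\Phi u-y\|\le\nu$. Its analysis often starts from the Restricted Isometry Property (RIP), but the following weaker condition is enough.

*Definition 1.1:* A matrix $\Phi$ has the robust Null Space Property (NSP) of order $s$ with constant $\tau$ if, for all $v$ and all index sets $S$ with $|S|\le s$,

$$\|v_S\|\le \frac{\|v_{S^c}\|_1}{2\sqrt s}+\tau\|\Phi v\|. \tag{1}$$

Under (1), basis pursuit recovers every $s$-sparse vector with error $O(\tau\nu)$, and it is stable for approximately sparse vectors. Such stability requires $M$ to be at least of order $s\log(eN/s)$ [9].

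Gaussian and Bernoulli matrices reach this order [3]. Yu, Barbot, Zheng and Sun [25] proposed to use one orbit of the Logistic map instead. They showed that mixed moments of two distant samples factorize, and derived the RIP by treating the entries as approximately independent. Kafedziski and Stojanovski [12] observed good recovery with Lorenz and Chua sequences, even in the presence of strong correlation. They asked which chaotic signals can be used at all.

The rigorous results that we know need more structure than chaos alone supplies. One group assumes independent rows [3], [15], or a matrix that is linear in independent variables [14]. A second group allows time series, provided that they are Gaussian [4] or satisfy mixing conditions [23]. A third group obtains exact asymptotics for deterministic matrices under incoherence conditions [7], [8]. Entropy and dimension have been used in CS to describe the signal [10], [24]. Outside CS, Kerr and Li [13] characterized positive entropy through the $\ell_1$ geometry of orbits of functions.

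In this paper we show that, for bounded ergodic sequences, the deciding quantity is the entropy of the sequence that fills the matrix. Positive entropy gives recovery from $O(s\log(eN/s))$ measurements, for almost every initial state and large $M$. The recovery is exact and uniform on most columns, and accurate in mean square on the whole matrix (Theorem 3.1). The value of the entropy is the sharp exponent for the number of usable columns, so zero entropy rules out both guarantees for exponentially wide matrices (Theorem 3.2).

The difficulty is that positive entropy gives no useful tail bound for $\|\Phi v\|$, so the usual union bound over sparse vectors is unavailable. It does control events whose probability would be $e^{-cMN}$ if the columns were independent. We therefore test a number of sparse vectors proportional to $N$ at once. This confines all sparse vectors that are nearly annihilated by $\Phi$ to the vicinity of one subspace of small dimension.

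Section II establishes the statistical properties of the sequence. Section III states and proves the theorems. Section IV gives examples, and Section V concludes. Logarithms are natural, and $C,C_1,c_0$ denote positive absolute constants, where $C$ may change from line to line. We write $\Pi_F$ for the orthogonal projection onto $F$ and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

## II. CHAOTIC SEQUENCE AND ITS ENTROPY

Let $T$ be an ergodic measure-preserving map of a probability space $(\Omega,\mu)$, and let $f:\Omega\to[-1,1]$ be measurable. An initial state $\omega$ produces the sequence

$$x_n=f(T^n\omega),\qquad n\ge0. \tag{2}$$

A sampling distance $d$ is included by replacing $T$ with $T^d$, when the latter is ergodic.

### A. Entropy

A *quantizer* $\pi$ cuts $[-1,1]$ into finitely many intervals and maps each interval to one of its points. The Kolmogorov–Sinai entropy of (2) is

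$$h=\sup_\pi\ \lim_{n\to\infty}\frac1nH\big(\pi(x_0),\dots,\pi(x_{n-1})\big)\in[0,\infty].$$

The supremum is unchanged if the cut points must avoid the atoms of $x_0$, because such partitions still generate the Borel sets. Standard facts from ergodic theory can be found in [18], [20].

### B. Prediction error

Given $\omega$, let $w_n\in\{-1,1\}$ be independent with means $x_n$. These signs serve only in the analysis. They can be realized on the product of $T$ with a Bernoulli shift, so the process $(x_n,w_n)$ is ergodic. Define

$$m_k=E[x_0\mid w_1,\dots,w_k],\qquad \sigma^2=E(x_0-m_\infty)^2=Ex_0^2-Em_\infty^2 .$$

Thus $\sigma\le1$ is the error of estimating $x_0$ from one-bit samples of its future. Note that $m_k=E[w_0\mid w_1,\dots,w_k]$ as well.

*Lemma 2.1:* If $h>0$, then $\sigma>0$.

*Proof:* Suppose that $\sigma=0$, so that $x_0$ is a function of $w_1^\infty=(w_1,w_2,\dots)$. Let $z_n=\pi(x_n)$ for a quantizer $\pi$. The entropy rate of $(w_n,z_n)$ is

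$$H(w_0,z_0\mid w_1^\infty,z_1^\infty)\le H(w_0\mid x_0).$$

On the other hand,

$$H(w_0^{n-1},z_0^{n-1})\ge H(z_0^{n-1})+H(w_0^{n-1}\mid\omega)=H(z_0^{n-1})+nH(w_0\mid x_0).$$

Hence $(z_n)$ has entropy rate zero for every $\pi$. ∎

### C. Comparison with independent columns

The *array* of a sequence $(z_n)$ is the matrix $Z$ with entries $Z_{ij}=z_{i+Mj}$, for $0\le i<M$ and $0\le j<N$. Its rows and columns are written $Z_{i\cdot}$ and $Z_{\cdot j}$. A statement holds *eventually* if, almost surely, there is $M_0$ such that it holds for all $N\ge M\ge M_0$.

The first lemma adapts Breiman's proof of the Shannon–McMillan–Breiman theorem.

*Lemma 2.2:* On an ergodic system, let $\varphi_0,\varphi_1,\dots$ be essentially bounded functions such that $\varphi_k\to\varphi$ almost surely and $\sup_k|\varphi_k|$ is integrable. Put

$$A_j=\frac1M\sum_{i<M}\varphi_{M-1-i}\circ T^{i+Mj}.$$

Then, almost surely, $N^{-1}\sum_{j<N}|A_j-E\varphi|\to0$ as $M\to\infty$, uniformly in $N$.

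*Proof:* Fix integers $L$ and $K$, and put

$$G_L=\sup_{k\ge L}|\varphi_k-\varphi_L|,\qquad \psi=\frac1K\sum_{l<K}\varphi_L\circ T^l-E\varphi_L .$$

At most $L$ terms of $A_j$ have index below $L$. Replacing $\varphi_L$ by its moving average changes a sum over consecutive times only by boundary terms. Therefore

$$|A_j-E\varphi_L|\le\frac1M\sum_{i<M}(G_L+|\psi|)\circ T^{i+Mj}+O_{L,K}(1/M).$$

Averaging over $j$ gives a Birkhoff average of length $MN$, which tends to $EG_L+E|\psi|$ uniformly in $N$. Let $K\to\infty$, using the mean ergodic theorem. Then let $L\to\infty$, using dominated convergence. ∎

Now let $(z_n)$ be finite-valued, stationary and ergodic, with entropy rate $h_z$. Let $P_M$ be the law of one column of its array. The functions $\varphi_k=-\log\Pr[z_0\mid z_1,\dots,z_k]$ satisfy the hypotheses of Lemma 2.2, by martingale convergence and Chung's maximal lemma. The chain rule then gives, for every $\delta>0$,

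$$\sum_{j<N}\big|-\log P_M(Z_{\cdot j})-h_zM\big|\le\delta MN\quad\text{eventually.} \tag{3}$$

Let $Q=P_M^{\otimes N}$ be the law of an array with *independent* columns. The next lemma is a change of measure of the kind used in source coding [20].

*Lemma 2.3:* Let $a>0$. Let $\mathcal E_{M,N}$ be fixed sets of arrays with $Q(\mathcal E_{M,N})\le e^{-aMN}$ for all large $M$ and all $N\ge M$. Then $Z\notin\mathcal E_{M,N}$ eventually.

*Proof:* Let $P$ be the true law of $Z$. By (3) and the Shannon–McMillan–Breiman theorem, eventually

$$Q(Z)\ge e^{-(h_z+a/4)MN},\qquad P(Z)\le e^{-(h_z-a/4)MN},$$

and so $P(Z)\le e^{aMN/2}Q(Z)$. The arrays in $\mathcal E_{M,N}$ that satisfy this last inequality have total $P$-probability at most $e^{-aMN/2}$. This bound is summable over $(M,N)$, so the Borel–Cantelli lemma applies. ∎

*Remark 2.4:* Lemma 2.3 replaces the approximate independence of [25]. It needs no gap between samples, but it says nothing about events of probability $e^{-cM}$.

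## III. CHAOTIC SENSING MATRIX

Let $X$ be the array of (2). Up to normalization, the matrix of [25] is

$$\Phi=\frac{X}{\sqrt M}=\frac1{\sqrt M}\begin{pmatrix}x_0&\cdots&x_{M(N-1)}\\ \vdots&&\vdots\\ x_{M-1}&\cdots&x_{MN-1}\end{pmatrix}. \tag{4}$$

Its columns have norm at most one. We write $\Phi_J$ for the submatrix with columns in $J$.

A *random $s$-sparse signal* has $s$ arbitrary prescribed nonzero magnitudes, scaled so that $\|v\|=1$. They are placed at distinct uniformly random positions and given independent fair signs. For such signals we use the convex decoder

$$\hat v\in\arg\min\Big\{\|u\|+\frac{\|u\|_1}{\sqrt s}\ :\ \|\Phi u-y\|\le\nu\Big\}. \tag{5}$$

***Theorem 3.1:*** Suppose that the sequence (2) has $h>0$, and let $0<\varepsilon\le1/2$. Eventually, the following hold for all $1\le s\le N$.

(a) If $M\ge C\varepsilon^{-2}\sigma^{-6}s\log(eN/s)$, there is a set $J$ of at least $(1-\varepsilon)N$ columns such that $\Phi_J$ has the robust NSP of order $s$ with $\tau=C/(\varepsilon\sigma)$.

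(b) If $M\ge C\sigma^{-6}s\log\frac{N}{\varepsilon s}$, then for a random $s$-sparse signal and every $\nu\ge0$, the decoder (5) with the whole matrix satisfies

$$E_v\sup\|\hat v-v\|^2\le\varepsilon+C\nu/\sigma .$$

The supremum is over all noise vectors with $\|e\|\le\nu$ and all minimizers.

***Theorem 3.2:*** Let $0<\varepsilon\le1/2$.

(a) Let $0<h'<h$. There are $c,\Lambda>0$, depending on $h'$, $\varepsilon$ and the law of (2), such that eventually the following holds. If $1\le s<N$ and

$$s\log(\Lambda N/s)\le h'M, \tag{6}$$

there is a set $J$ with $|J|\ge(1-\varepsilon)N$ such that $\|\Phi v\|\ge c\|v\|$ for all $(s+1)$-sparse $v$ supported in $J$.

(b) Let $h<h'<\infty$ and $\nu>0$. Eventually, if $N\ge e^{h'M}$, every set of at least $\varepsilon N$ columns contains two at distance at most $\nu$. Moreover, for a random $1$-sparse signal there is a signal-dependent noise of norm at most $\nu$ under which every decoder has $E_v\|\hat v-v\|^2\ge1-\varepsilon$.

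*Remark 3.3:* For $s=1$, the two parts of Theorem 3.2 meet at $\log N=hM$. If $h=0$, take $s=1$ and $N=\lceil e^{h'M}\rceil$ with $h'$ small. Part (b) then contradicts both conclusions of Theorem 3.1, whatever finite constants replace those given there. So *each of the two guarantees, taken over its full range of sizes, holds if and only if $h>0$.* We do not claim that sequences of zero entropy fail when $N$ is polynomial in $M$.

*Remark 3.4:* In Theorem 3.1(b), the accuracy enters only through the logarithm. If $s/N\to0$ and $M\ge2C\sigma^{-6}s\log(N/s)$, the noiseless error therefore tends to zero. The set $J$ and the threshold $M_0$ depend on $\omega$, and we give no bound on $M_0$.

The proofs use the restricted invertibility principle of Bourgain and Tzafriri [6]. The following form is [21, Theorem 2] applied to $\Pi_F$.

*Lemma 3.5:* Let $F\subset\mathbb R^N$ have dimension $q\ge1$, and let $0<\delta<1$. There is a set $J$ with $|J|\ge\lfloor(1-\delta)^2q\rfloor$ such that $\|\Pi_Fv\|\ge\delta\sqrt{q/N}\,\|v\|$ for all $v$ supported in $J$.

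The argument has four parts. Part 1 reduces the problem to lower bounds on a fixed family of large subspaces. Part 2 proves those bounds from entropy. Parts 3 and 4 deduce the theorems.

**1) From sparse vectors to large subspaces.**

The next lemma is deterministic. Its proof borrows ridge leverage sampling [1] and random rounding [16].

*Lemma 3.6:* Let $\beta,\kappa,\eta\in(0,1/2]$, let $1\le t,r\le N$ be integers, and put $q=\lceil(1-\beta)r\rceil$. There is a family $\mathcal F$ of $q$-dimensional subspaces of $\mathbb R^N$, depending only on these parameters, with

$$\log|\mathcal F|\le r\Big[\log\Big(\frac1r\binom Nt\Big)+t\log\frac{C}{\beta\kappa\eta}\Big] \tag{7}$$

and with the following property. Let $\Phi$ be any matrix with $N$ columns of norm at most one, and suppose that $\|\Phi\Pi_F\|_{HS}^2\ge\kappa^2q$ for all $F\in\mathcal F$. Then there is a subspace $U$ with $\dim U\le36r/\beta$ such that

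$$\operatorname{dist}(v,U)\le\frac{30}{\kappa}\|\Phi v\|+\eta\|v\|\quad\text{for all $t$-sparse }v. \tag{8}$$

*Proof:* *The family.* Put $\alpha=\kappa\sqrt\beta/8$ and $\rho=6/(\eta\sqrt\beta)$. Let $\mathcal N$ be the set of $t$-sparse vectors in $(\alpha/\sqrt t)\mathbb Z^N$ of norm at most $\rho+\alpha$. Counting lattice points by volume gives

$$|\mathcal N|\le n_0:=\binom Nt\Big(\frac{C}{\beta\kappa\eta}\Big)^t .$$

Since $n_0\ge N\ge r$, there are at most $(2en_0/r)^r$ multisets $\{\tilde u_1,\dots,\tilde u_r\}$ in $\mathcal N$. Whenever $\sum_l\tilde u_l\tilde u_l^\top$ has at least $q$ eigenvalues $\ge1/16$, put into $\mathcal F$ one $q$-dimensional subspace $F$ with

$$\Pi_F\preceq16\sum_l\tilde u_l\tilde u_l^\top . \tag{9}$$

This family satisfies (7).

*The subspace.* Let $\Psi=200\kappa^{-2}\Phi^\top\Phi+\eta^2I/4$. The matrices $vv^\top$ with $v$ $t$-sparse generate a closed convex cone. On this cone, maximize

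$$\operatorname{tr}\big(I-(I+\Sigma)^{-1}\big)-\operatorname{tr}(\Psi\Sigma).$$

A maximizer $\Sigma$ exists, because the objective is at most $N-\eta^2\operatorname{tr}\Sigma/4$. Put $R=(I+\Sigma)^{-1}$ and $k=\operatorname{tr}(I-R)$. Comparison with the zero matrix gives $\operatorname{tr}(\Psi\Sigma)\le k$. Differentiation in the direction $vv^\top$ gives

$$\|Rv\|^2\le v^\top\Psi v\quad\text{for all $t$-sparse }v .$$

Let $U$ be spanned by the eigenvectors of $R$ with eigenvalue at most $1/2$. Then $\dim U\le2k$ and $\operatorname{dist}(v,U)\le2\|Rv\|$, which proves (8). It remains to show that $k\le18r/\beta$. Suppose the contrary.

*Sampling.* Write $\Sigma=\sum_iv_iv_i^\top$ with nonzero $t$-sparse $v_i$. The numbers $\ell_i=v_i^\top Rv_i$ sum to $k$. Draw the $r$ columns $u_l$ of a matrix $V$ independently, choosing $v_i/\sqrt{\ell_i}$ with probability $\ell_i/k$. Then $Eu_lu_l^\top=\Sigma/k$, so $E\operatorname{tr}(V^\top\Psi V)\le r$.

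The matrix $\Gamma=V^\top RV$ has unit diagonal. Each of its other entries has second moment $\operatorname{tr}((R\Sigma)^2)/k^2\le1/k$. By Markov's inequality, some outcome satisfies both

$$\operatorname{tr}(V^\top\Psi V)\le3r,\qquad\|\Gamma-I\|_{HS}^2\le3r^2/k .$$

Fix this outcome. Since $V^\top V\succeq\Gamma$, at most $\frac{16}9\cdot3r^2/k\le\beta r/3$ singular values of $V$ are below $1/2$. Since $\|V\|_{HS}^2\le12r/\eta^2$, at most $\beta r/3$ columns have norm above $\rho$.

*Rounding.* Replace those long columns by zero. In every other column $u$, round the coordinates independently and without bias to adjacent points of $(\alpha/\sqrt t)\mathbb Z$, leaving zeros unchanged. The result $\tilde u$ lies in $\mathcal N$, and

$$\|\tilde u-u\|\le\alpha,\qquad E\|\Phi\tilde u\|^2\le\|\Phi u\|^2+\alpha^2 .$$

Hence some rounded matrix $\tilde V$ satisfies $\|\Phi\tilde V\|_{HS}^2\le(3\kappa^2/200+\alpha^2)r$. Its matrix of rounding errors has at most $16\alpha^2r\le\beta r/3$ singular values above $1/4$.

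The small singular values of $V$, the long columns and the rounding errors each exclude at most $\beta r/3$ dimensions. So $\|\tilde Va\|\ge\|a\|/4$ on a subspace of $\mathbb R^r$ of dimension at least $q$. The columns of $\tilde V$ therefore define a member $F$ of $\mathcal F$. By (9),

$$\|\Phi\Pi_F\|_{HS}^2\le16\Big(\frac3{200}+\frac1{128}\Big)\kappa^2r<\frac{\kappa^2r}2\le\kappa^2q,$$

which contradicts the hypothesis. ∎

**2) Lower bounds on large subspaces.**

Fix $\gamma\in(0,1)$. For each $N\ge M$, let $\mathcal F=\mathcal F_{M,N}$ be a family of subspaces of $\mathbb R^N$ that does not depend on $\omega$. Assume that its members have a common dimension $q\ge\gamma N$. We prove two estimates. The first has an explicit lower bound, and the second permits families whose size is governed by $h$ itself.

*Lemma 3.7:* If $\sigma>0$ and $\log|\mathcal F|\le c_0\sigma^4Mq$, then eventually $\|\Phi\Pi_F\|_{HS}^2\ge\sigma^2q/4$ for all $F\in\mathcal F$.

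*Proof:* Let $B=\Pi_F$. Its diagonal entries $b_j$ lie in $[0,1]$ and sum to $q$. Define

$$D(\xi,a)=\xi^\top B\xi-\sum_jb_j(1-a_j^2).$$

Suppose that $\xi\in\{-1,1\}^N$ has independent coordinates and mean $a$. With $\zeta=\xi-a$,

$$D(\xi,a)=\|Ba\|^2+2a^\top B\zeta+\big(\zeta^\top B\zeta-E\zeta^\top B\zeta\big).$$

The Hanson–Wright inequality [19] bounds the moment generating function of the last term by $e^{C\lambda^2q}$ for $|\lambda|\le1/C$. Hoeffding's lemma bounds that of the middle term by $e^{2\lambda^2\|Ba\|^2}$. By the Cauchy–Schwarz inequality, there is $C_1\ge1$ such that

$$Ee^{\lambda D}\le\exp\big(\lambda\|Ba\|^2+C_1\lambda^2(\|Ba\|^2+q)\big),\qquad|\lambda|\le1/C_1 .$$

In particular, for $0<\lambda\le1/C_1$,

$$Ee^{\lambda(D-2\|Ba\|^2)}\le e^{C_1\lambda^2q},\qquad Ee^{-\lambda D}\le e^{C_1\lambda^2q}. \tag{10}$$

Take $\lambda=\sigma^2/(16C_1)$ and $c_0=1/(512C_1)$. Let $W$ be the array of $(w_n)$. We apply (10) to its rows in two ways.

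First condition on $\omega$. The entries of $W$ are then independent, with means given by $X$. By the first bound in (10) and Chernoff's method,

$$\sum_iD(W_{i\cdot},X_{i\cdot})\le2\|XB\|_{HS}^2+\sigma^2Mq/8 \tag{11}$$

fails with probability at most $e^{-2c_0\sigma^4Mq}$. By a union bound and the Borel–Cantelli lemma, (11) eventually holds for all $F$.

Next let $\widehat W_{ij}$ be the conditional mean of $W_{ij}$ given the entries below it in its own column. This is a function of $W$ alone. Under the law $Q$ with independent columns, reveal the rows from bottom to top. Row $i$ then has conditionally independent entries with mean $\widehat W_{i\cdot}$. Iterating the second bound in (10) shows that

$$\sum_iD(W_{i\cdot},\widehat W_{i\cdot})\ge-\sigma^2Mq/8 \tag{12}$$

fails with $Q$-probability at most $e^{-2c_0\sigma^4Mq}$. By a union bound and Lemma 2.3, the true array eventually satisfies (12) for all $F$.

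Subtract (12) from (11) and divide by $M$. The quadratic forms in $W$ cancel, and we obtain

$$2\|\Phi B\|_{HS}^2+\frac{\sigma^2q}4\ge\sum_jb_jA_j,\qquad A_j=\frac1M\sum_i\big(X_{ij}^2-\widehat W_{ij}^2\big).$$

Apply Lemma 2.2 on the product system with $\varphi_k=x_0^2-m_k^2$, for which $E\varphi=\sigma^2$. Eventually,

$$\sum_jb_jA_j\ge\sigma^2q-\sum_j|A_j-\sigma^2|\ge3\sigma^2q/4 .$$

This gives the claimed bound. The bound involves only $\omega$, so it holds $\mu$-almost surely by Fubini's theorem. ∎

*Lemma 3.8:* Let $0<h'<h$. There is $\kappa\in(0,1/2]$, depending only on $h'$, $\gamma$ and the law of (2), with the following property. If $\log|\mathcal F|\le h'Mq$, then eventually $\|\Phi\Pi_F\|_{HS}^2\ge\kappa^2q$ for all $F\in\mathcal F$.

*Proof:* Choose a quantizer $\pi$ with entropy rate $h_1>h'$ whose cut points are not atoms of $x_0$. Let it have $n_\pi$ cells, and let $P_M^\pi$ be the law of a column of $\pi(X)$. Write $H_b$ for the binary entropy, and choose $\delta\in(0,1/4)$ so small that

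$$\theta:=H_b(2\delta)+(2\log n_\pi+3h_1+1)\delta\le(h_1-h')\gamma/2 .$$

Choose $\rho\in(0,1)$ so that $x_0$ lies within $2\rho$ of a cut point with probability less than $\delta$. Put $\kappa=\rho\delta^{3/2}/4$. Finally, let $z_n$ be the output of a finer quantizer, with $\pi(z_n)=\pi(x_n)$ and $|z_n-x_n|\le\kappa\sqrt\gamma$.

Call an array $Z$ over the finer alphabet *regular* if:

- at most $\delta MN$ entries lie within $\rho$ of a cut point of $\pi$;
- $\sum_j\big|-\log P_M^\pi(\pi(Z_{\cdot j}))-h_1M\big|\le\delta MN$.

The array of $(z_n)$ is eventually regular, by Birkhoff's theorem and (3). Also $\|Z-X\|_{HS}\le\kappa\sqrt{Mq}$. So if the conclusion fails for $F$, this array eventually belongs to

$$\mathcal E_F=\big\{Z\text{ regular}:\ \|Z\Pi_F\|_{HS}\le2\kappa\sqrt{Mq}\big\}.$$

To bound $Q(\mathcal E_F)$, take $J$ from Lemma 3.5. For large $N$ we have $|J|\ge q-3\delta N$. Condition on the columns outside $J$. If $Z,Z'\in\mathcal E_F$ share those columns, Lemma 3.5 applied to each row of $Z-Z'$ gives

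$$\|Z-Z'\|_{HS}^2\le16\kappa^2MN/\delta^2=\rho^2\delta MN .$$

Thus at most $\delta MN$ entries differ by more than $\rho$. By the first regularity condition, $\pi(Z)$ and $\pi(Z')$ differ in at most $2\delta MN$ entries.

It follows that, under the conditioning, $\pi(Z)$ takes at most $\exp\big(MN(H_b(2\delta)+2\delta\log n_\pi)\big)$ values on $\mathcal E_F$. By the second regularity condition, each value has conditional $Q$-probability at most $\exp(-h_1M|J|+\delta MN)$. Therefore

$$Q(\mathcal E_F)\le e^{-h_1Mq+\theta MN},\qquad Q\Big(\bigcup_{F\in\mathcal F}\mathcal E_F\Big)\le e^{-(h_1-h')\gamma MN/2}.$$

Lemma 2.3 completes the proof. ∎

**3) Recovery.**

*Proof of Theorem 3.1:* By Lemma 2.1, $\sigma>0$. Put $K=60/\sigma$, and fix $\gamma,\eta\in(0,1/2]$. For each $(M,N)$, let $t\le N$ be the largest positive integer, if there is one, with

$$M\ge C\sigma^{-4}\,t\log\frac{eN}{\sigma\eta t}. \tag{13}$$

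Apply Lemma 3.6 with $\beta=1/2$, $\kappa=\sigma/2$ and $r=\lfloor\gamma N/72\rfloor$. For large $N$ we have $q\ge r/2\ge\gamma N/200$. If the constant in (13) is large enough, (7) gives $\log|\mathcal F|\le c_0\sigma^4Mq$. By Lemma 3.7, there is eventually a subspace $U$ with $\dim U\le\gamma N$ for which (8) holds, with $30/\kappa=K$.

We extend (8) to all vectors by Maurey's empirical method, as in [15]. Let $|S|\le s$ and $s+p\le t$. Assume that $v_{S^c}\ne0$, since otherwise (8) applies directly. Let $\tilde v$ be $v_S$ plus the average of $p$ independent random vectors. Each of them equals $\|v_{S^c}\|_1\operatorname{sgn}(v_j)$ times the $j$th coordinate vector with probability $|v_j|/\|v_{S^c}\|_1$, for $j\notin S$.

Then $\tilde v$ is $t$-sparse and has mean $v$. Both $E\|\tilde v-v\|^2$ and $E\|\Phi(\tilde v-v)\|^2$ are at most $\|v_{S^c}\|_1^2/p$. Jensen's inequality and (8) give

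$$\operatorname{dist}(v,U)\le K\|\Phi v\|+\eta\|v\|+\frac{2K}{\sqrt p}\|v_{S^c}\|_1\quad\text{for all }v\in\mathbb R^N. \tag{14}$$

(a) Take $\gamma=\varepsilon/4$, $\eta=\varepsilon/10$ and $p=\lceil(40K/\varepsilon)^2\rceil s$. Then $s+p\le Cs/(\varepsilon\sigma)^2$ and $\sigma\eta(s+p)\ge s$. The hypothesis on $M$ implies that $s+p\le N$ and that $s+p$ satisfies (13). Hence (14) holds.

Apply Lemma 3.5 to $U^\perp$ with $\delta=\varepsilon/4$. For large $N$ it gives a set $J$ with $|J|\ge(1-\varepsilon/4)^3N-1\ge(1-\varepsilon)N$ and

$$\operatorname{dist}(v,U)\ge\frac\varepsilon5\|v\|\quad\text{for all $v$ supported in }J. \tag{15}$$

For such $v$, inequalities (14) and (15) yield

$$\|v\|\le\frac{10K}\varepsilon\|\Phi v\|+\frac{\|v_{S^c}\|_1}{2\sqrt s},$$

which implies (1).

(b) Take $\sqrt\gamma=\eta=\varepsilon/72$ and $p=\lceil64K^2\rceil s$. Now $s/\sigma^2\le s+p\le Cs/\sigma^2$. The hypothesis on $M$ again gives (14), with $2K/\sqrt p\le1/(4\sqrt s)$.

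Let $S$ be the support of the signal $v$, and put

$$g=\operatorname{sgn}(v)/\sqrt s,\qquad\Delta=\hat v-v,\qquad b=|\langle v,\Delta\rangle|+|\langle g,\Delta\rangle| .$$

Since $v$ is feasible in (5), we have $\|\hat v\|\le2$, $\|\Delta\|\le3$ and $\|\Phi\Delta\|\le2\nu$. Moreover, $\|\hat v\|_1\ge\|v\|_1+\sqrt s\langle g,\Delta\rangle+\|\Delta_{S^c}\|_1$. Optimality of $\hat v$ thus gives

$$\|\hat v\|+\|\Delta_{S^c}\|_1/\sqrt s\le1-\langle g,\Delta\rangle. \tag{16}$$

As $\|\hat v\|\ge1+\langle v,\Delta\rangle$, it follows that $\|\Delta_{S^c}\|_1\le b\sqrt s$. Put $a=\|\Pi_Uv\|+\|\Pi_Ug\|$. Splitting $\Delta$ along $U$ and $U^\perp$, and using (14), we get

$$b\le3a+2\operatorname{dist}(\Delta,U)\le3a+4K\nu+6\eta+b/2 .$$

By (16) and $\|\hat v\|\le2$, we also have $\|\hat v\|^2-1\le3|\langle g,\Delta\rangle|$. Consequently,

$$\|\Delta\|^2=\|\hat v\|^2-1-2\langle v,\Delta\rangle\le3b\le18a+24K\nu+36\eta .$$

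The right side depends on neither the noise vector nor the minimizer. Finally, $U$ does not depend on $v$, and $Evv^\top=Egg^\top=I/N$. Hence $Ea\le2\sqrt\gamma$, and the expected error is at most $\varepsilon+24K\nu$. ∎

**4) The sharp exponent.**

*Proof of Theorem 3.2:* (a) Choose $h''\in(h',h)$ and $\beta\in(0,1/2]$ with $h'\le(1-\beta)h''$. Put $r=\lfloor\beta\varepsilon N/144\rfloor$, $\gamma=\beta\varepsilon/400$ and $\eta=\varepsilon/10$. For large $N$ we have $r\ge q\ge\gamma N$. Take $\kappa$ from Lemma 3.8 for $h''$ and $\gamma$.

For $t=s+1$ we have $\binom Nt\le N(eN/s)^s$. The bracket in (7) is therefore at most

$$s\log\frac{eN}s+\log\frac1\gamma+2s\log\frac C{\beta\kappa\eta}\le s\log\frac{\Lambda N}s$$

for a suitable $\Lambda$. Apply Lemma 3.6 with the largest $s<N$ that satisfies (6). Then $\log|\mathcal F|\le h'Mr\le h''Mq$. By Lemma 3.8, inequality (8) eventually holds with $\dim U\le\varepsilon N/4$.

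Choose $J$ as in (15). Combining (8) and (15) gives $\|\Phi v\|\ge\varepsilon\kappa\|v\|/300$ for all $(s+1)$-sparse $v$ supported in $J$.

(b) Quantize $X$ with cells of length at most $\nu$, obtaining $Z$. The entropy rate of the quantized sequence is at most $h$. Fix $h''\in(h,h')$. By (3), all but $o(N)$ columns satisfy $P_M(Z_{\cdot j})\ge e^{-h''M}$. There are at most $e^{h''M}=o(N)$ words with this property. So $Z$ eventually has fewer than $\varepsilon N$ distinct columns, and the first assertion follows by pigeonhole.

For the second assertion, let the noise replace $\pm X_{\cdot j}/\sqrt M$ by $\pm Z_{\cdot j}/\sqrt M$. The $2N$ equally likely signals then fall into fewer than $2\varepsilon N$ classes with identical observations. The mean of a class of $k$ signed coordinate vectors has squared norm at most $1/k$. Any estimate therefore has total squared error at least $k-1$ on that class. Summing over the classes and dividing by $2N$ gives at least $1-\varepsilon$. ∎

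## IV. EXAMPLES

To use Theorem 3.1, one only has to know that the system is ergodic and that the observed sequence has positive entropy. Observables below are scaled to take values in $[-1,1]$.

**Logistic map.** Let $z_{n+1}=4z_n(1-z_n)$ with its arcsine law, and put $x_n=1-2z_{dn}$ as in [25]. Then $h=d\log2$. Given the future, $x_0$ and $-x_0$ are equally likely, so $\sigma^2=1/2$ for every $d\ge1$. The sampling distance thus multiplies the exponent in Theorem 3.2 and leaves the constants in Theorem 3.1 unchanged. With $d=1$, the theorems also cover every other parameter of the Logistic family that has an ergodic absolutely continuous measure of positive entropy, such as those of Jakobson [11].

**Hénon and Lorenz systems.** The measures constructed for Hénon maps in [5] are ergodic with positive entropy. Successive values of the first coordinate determine the state, so that coordinate has $h>0$. The classical Lorenz attractor carries a mixing physical measure of positive entropy [2], [17], [22]. Its sampled flow is therefore ergodic with positive entropy at every sampling interval. By subadditivity of entropy, at least one of the three coordinates has $h>0$.

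**Completely positive entropy.** For a Kolmogorov system, every $f$ that is not almost surely constant gives $h>0$, at every sampling distance $d$. The process $(w_n)$ then has a trivial tail, so $E[x_0\mid w_n,\,n\ge d]\to Ex_0$ in $L^2$. Hence $\sigma^2\to\operatorname{Var}(x_0)$ as $d\to\infty$. For large $d$, the constants in Theorem 3.1 can therefore be bounded in terms of $\varepsilon$ and this variance alone.

**Why columns must be discarded.** Concatenate independent blocks, each consisting of a fair sign followed by $\ell-1$ zeros, where $\Pr[\ell\ge n]=n^{-3/2}$. The stationary version of this sequence is mixing and uncorrelated, and it has $h\ge(\log2)/E\ell>0$.

By the law of large numbers, its first $M^2$ terms eventually contain the first $\lfloor cM^2\rfloor$ complete blocks, for some $c>0$. The probability that none of these blocks is longer than $2M$ is at most $e^{-c'\sqrt M}$ for some $c'>0$, which is summable in $M$. A run of $2M$ zeros covers a whole column, so $\Phi$ eventually has a zero column.

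Thus the RIP, uniform recovery on all columns, and the projection criterion of [7] can all fail under our hypotheses, even for a mixing and uncorrelated sequence. Both parts of Theorem 3.1 still apply to it.

## V. CONCLUSION

For a matrix filled with one bounded ergodic sequence, positive entropy gives sparse recovery from $O(s\log(eN/s))$ measurements, for almost every initial state and large $M$. Recovery is exact after a small fraction of the columns is removed, and accurate in mean square for random signals when none is removed. The entropy is also the sharp exponent for the number of usable columns, so it must be positive for these guarantees to hold at all sizes. It remains open whether the retained columns can be found in polynomial time, and which sequences of zero entropy work when $N$ is polynomial in $M$.
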